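# Strategy-Proof, Efficient and Fair Allocation without Money: Classifying the Closed Valuation Classes for Four or More Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms for indivisible goods that are strategy-proof, efficient and fair are known for a few special kinds of valuations, such as unit-demand, matroid rank and Boolean valuations. We determine the full list among *closed* classes of monotone valuations. A class is closed if it is preserved when goods are renamed, duplicated or ignored, when an agent already owns some goods, and when values are capped. Mechanisms are deterministic, use no money, and may leave goods unallocated.

For four or more agents, a closed class admits a strategy-proof, Pareto optimal and EF1 mechanism on every set of goods if and only if it is contained in the Boolean class or in one of the explicitly defined classes $\mathcal S_1,\mathcal S_2,\dots,\mathcal S_\infty$. On each $\mathcal S_k$, one and the same mechanism is weakly group strategy-proof, Pareto optimal and EFX for any number of agents. On every closed class not covered by the list, no strategy-proof and Pareto optimal mechanism for four or more agents guarantees any positive approximation of EF1.

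## 1 Introduction

Course seats, shared equipment and inheritances are often divided by software that asks the participants what they want and cannot charge them. Such a procedure should be fair, should waste nothing, and should give nobody a reason to lie. For indivisible goods, the usual fairness criteria are envy-freeness up to one good (EF1) [5, 12] and up to any good (EFX) [6]. The other two requirements are Pareto optimality (PO) and strategy-proofness (SP).

These requirements conflict for additive valuations. Padala and Gujar [14] therefore turned to single-minded agents, and gave an SP and EFX serial dictatorship that serves small demands first. They closed by asking for mechanisms for further types of valuations. We ask for *all* the types on which the three requirements can be met together.

### 1.1 Strategy-Proof Fair Mechanisms

**Negative results.** With two additive agents and at least five goods, no SP mechanism always returns a complete EF1 allocation [1]. On rich domains, SP leads to serial dictatorships when combined with efficiency and auxiliary axioms [11], and to serial quota rules when combined with neutrality and non-bossiness [3]. If matroid rank valuations are defined over complementary pairs of goods, an EF1 and PO allocation need not even exist [15].

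**Positive results.** Serial dictatorship handles unit-demand agents, including ties [19]. SP, PO and fair mechanisms exist for binary additive valuations [9] and, more generally, for matroid rank valuations [2, 20]. The mechanism of [2] is EFX, and it is weakly group strategy-proof [4]. Shah and Verma [18] obtain the same properties for Boolean valuations, which include the single-minded ones. There are also mechanisms for lexicographic [10] and leveled [7] preferences. These last two domains do not let an agent declare a good worthless, and they are not closed in our sense.

Each of these results treats one domain. We know of no earlier classification of the domains. The form of our result follows Schaefer's dichotomy theorem [16] and the maximal domain theorem of Gul and Stacchetti [8].

### 1.2 Our Contribution

We study closed classes (Definition 3). Examples are the monotone, submodular, unit-demand, matroid rank and Boolean valuations, and the valuations with marginals in $\{0,1\}$. Mechanisms are deterministic. Unlike those in [14], they may leave goods unallocated, so our impossibility results also cover mechanisms that allocate everything.

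1. For each $k\in\{1,2,\dots,\infty\}$ we define the class $\mathcal S_k$ of *$k$-step valuations*. We give one mechanism that is weakly group strategy-proof, PO and EFX on each $\mathcal S_k$, for any number of agents. For integer values it runs in polynomial time with value queries.

2. For $n\ge4$ agents, we prove that there is nothing else. If a closed class lies neither in the Boolean class nor in some $\mathcal S_k$, then on some set of goods no SP and PO mechanism guarantees any positive approximation of EF1. We assume neither neutrality nor non-bossiness.

3. Consequently, for SP and PO mechanisms on closed classes with $n\ge4$, approximate EF1 is attainable exactly when EFX is.

4. For closed classes with marginals in $\{0,1\}$ and $n\ge4$, the answer is a formula. A mechanism exists exactly when all valuations are Boolean, or all have the form $\lfloor (r(S)+a)/k\rfloor$ for a common $k$, where $r$ is a matroid rank function and $0\le a<k$.

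| Closed class | Includes | SP, PO and fair mechanism |
|---|---|---|
| Boolean, $\mathcal B$ | single-minded | EFX [18] |
| $\mathcal S_1$ | matroid rank, unit-demand | EFX (Theorem 3) |
| $\mathcal S_k$, $1<k<\infty$ | goods used in batches of $k$, unit-demand | EFX (Theorem 3) |
| $\mathcal S_\infty$ | single-minded, unit-demand | EFX (Theorem 3) |
| contained in none of these | | none for $n\ge4$, even with approximate EF1 (Theorem 2) |

*Table 1: The classification. The first four rows are the maximal closed classes that admit a mechanism for $n\ge4$.*

## 2 Preliminaries

### 2.1 Notation

- $N=\{1,\dots,n\}$ is the set of agents, and $M$ is a finite set of $m$ goods.
- A *valuation on $M$* is a monotone function $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$. We abbreviate $S\cup\{g\}$, $S\setminus\{g\}$ and $v(\{a,b\})$ to $S+g$, $S-g$ and $v(ab)$.
- A good $g\in T$ is *essential in $T$* if $v(T-g)<v(T)$.
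- A valuation is *Boolean* if it takes at most one positive value. These valuations form the class $\mathcal B$. A Boolean valuation is *single-minded* if it is positive exactly on the supersets of one nonempty bundle.
- A valuation is *unit-demand* if $v(S)=\max_{g\in S}v(g)$ for all nonempty $S$.
- A *class* $\mathcal V$ is a nonempty collection of valuations, each on its own finite set of goods. Its members on $M$ form $\mathcal V(M)$.
- An *allocation* $A=(A_1,\dots,A_n)$ consists of pairwise disjoint subsets of $M$.

### 2.2 Important Definitions

**Definition 1 (Fairness).** An allocation $A$ is

- *EFX* if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j$ and all $g\in A_j$;
- *$\alpha$-EF1* if for all $i,j$ with $A_j\neq\emptyset$ some $g\in A_j$ has $v_i(A_i)\ge\alpha\, v_i(A_j-g)$, where EF1 is the case $\alpha=1$;
- *minimally fair* if, whenever $v_i(A_i)=0$, no bundle $A_j$ contains two distinct goods $g,h$ with $v_i(g)>0$ and $v_i(h)>0$.

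For every $\alpha\in(0,1]$, EFX implies $\alpha$-EF1, which implies minimal fairness.

**Definition 2 (PO).** An allocation is *Pareto optimal* if no allocation gives every agent at least as much value and some agent more.

**Definition 3 (Closed class).** A class is *closed* if, with each valuation $v$ on $M$, it contains the results of the following operations.

- *Substitution.* For a finite set $M'$ and a partial map $\pi:M'\to M$, take $S\mapsto v(\pi(S))$ on $M'$. We say that $g$ *plays the role* $\pi(g)$. Goods with the same role are duplicates, and goods with no role are worthless. Renaming goods and restricting to a subset are special cases.
- *Endowment.* For $C\subseteq M$, take $S\mapsto v(S\cup C)-v(C)$ on $M\setminus C$.
- *Capping.* For a value $\theta$ taken by $v$, take $S\mapsto\min\{v(S),\theta\}$.

**Definition 4 ($k$-step valuation).** For $k\in\{1,2,\dots,\infty\}$, the class $\mathcal S_k$ consists of the valuations with the following two properties.

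- **(E)** If $v(S)\ge\theta$, $v(T)\ge\theta$ and $g\in S$, then $v((S-g)\cup Y)\ge\theta$ for some $Y\subseteq T$ with $|Y|\le1$.
- **(S$_k$)** If $g$ is essential in $T$ and $X$ is a nonempty set of goods essential in $T$, then $v(T\setminus X)=v(T-g)$ if and only if $|X|\le k$.

Property (E) says that one lost good can be made up for by one other good. It is an ordinal exchange property of the kind studied in [13]. Property (S$_k$) says that losing up to $k$ essential goods always does the same harm, and that losing more does greater harm. Both depend only on how $v$ ranks the bundles.

**Example 1.** Unit-demand valuations lie in every $\mathcal S_k$. For (E), use the best good of $T$. For (S$_k$), note that a bundle has at most one essential good. Single-minded valuations lie in $\mathcal S_\infty$.

**Example 2.** Let $r$ be a matroid rank function, and let $0\le a<k$ be integers. Then $v(S)=\lfloor(r(S)+a)/k\rfloor$ lies in $\mathcal S_k$. Property (E) follows from matroid augmentation. A bundle $T$ has essential goods only when $k$ divides $r(T)+a$, and they are then the coloops of $T$. Removing $x$ of them lowers the value by $\lceil x/k\rceil$. One instance is an agent who completes one job for every $k$ suitable machines.

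**Example 3.** An agent needs $t$ goods and cares about the best one she gets. Thus $v(S)=\max_{g\in S}w_g$ for $|S|\ge t$, where $w_g\ge0$, and $v(S)=0$ otherwise. This valuation lies in $\mathcal S_k$ for every $k\ge t$. Indeed, a bundle with more than $t$ goods has at most one essential good, and a bundle with $t$ goods becomes worthless after any removal. For (E), add the best good of $T$ if $S-g$ has no good of weight at least $\theta$. Otherwise, restore the size if necessary.

**Proposition 1.** *The classes $\mathcal B,\mathcal S_1,\mathcal S_2,\dots,\mathcal S_\infty$ are closed, and none contains another.*

*Proof.* None of the operations increases the number of values, so $\mathcal B$ is closed. Let $v\in\mathcal S_k$.

For endowment, apply the two properties of $v$ to $S\cup C$ and $T\cup C$.

For substitution, (E) holds with $Y=\emptyset$ if $\pi(S-g)=\pi(S)$. Otherwise, apply (E) to $\pi(S)$, $\pi(T)$ and $\pi(g)$, and take a preimage in $T$ of the replacement good, if there is one. A good is essential in $T$ exactly when it is the only preimage in $T$ of a good essential in $\pi(T)$. So a set $X$ of essential goods satisfies $|\pi(X)|=|X|$ and $\pi(T\setminus X)=\pi(T)\setminus\pi(X)$. This gives (S$_k$).

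For capping at $\theta$, (E) is immediate. If $g$ is essential in $T$ after capping, then $v(T-g)<\min\{v(T),\theta\}$. Removing any other good essential in $T$ for $v$ leaves this same value. So the cap changes neither the set of essential goods nor the values compared in (S$_k$).

It remains to separate the classes.

- The Boolean valuation "$a$, or both $b$ and $c$" violates (E).
- A unit-demand valuation with two positive values lies in every $\mathcal S_k$ but not in $\mathcal B$.
- For finite $k$, the valuation $\lfloor|S|/k\rfloor$ on $2k$ goods lies in $\mathcal S_{k'}$ only for $k'=k$.
- A single-minded valuation that demands $k+1$ goods lies in $\mathcal S_\infty$ but not in $\mathcal S_k$. ∎

### 2.3 Strategy-Proof Mechanisms

A *mechanism on $\mathcal V$* for $n$ agents assigns, for every finite $M$, an allocation of $M$ to every profile in $\mathcal V(M)^n$. It is PO, EFX or minimally fair if each output is so for the reported profile.

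**Definition 5.** A mechanism is *weakly group strategy-proof* (WGSP) if at no profile can a nonempty set of agents change their reports within $\mathcal V(M)$ so that each of them receives strictly more true value. It is *SP* if no single agent can do so.

We can now state the main result.

**Theorem 1.** *Let $\mathcal V$ be a closed class and $n\ge4$. The following are equivalent.*

1. *There is an SP, PO and minimally fair mechanism on $\mathcal V$ for $n$ agents.*
2. *There is a WGSP, PO and EFX mechanism on $\mathcal V$ for $n$ agents.*
3. *$\mathcal V\subseteq\mathcal B$, or $\mathcal V\subseteq\mathcal S_k$ for some $k\in\{1,2,\dots,\infty\}$.*

The implication (2)⇒(1) is immediate. Section 3 proves (1)⇒(3). Sections 4 and 5 prove (3)⇒(2), for every $n$.

## 3 Impossibilities of Strategy-Proof, Efficient and Fair Mechanisms

**Theorem 2.** *If a closed class $\mathcal V$ has an SP, PO and minimally fair mechanism for some $n\ge4$, then $\mathcal V\subseteq\mathcal B$ or $\mathcal V\subseteq\mathcal S_k$ for some $k$.*

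Fix such a class and mechanism throughout this section. Each instance below has two or four active agents. The others report the zero valuation, which lies in $\mathcal V$ by substitution. We use PO in the following form: if an allocation gives everyone at least her value in the outcome, then it gives everyone exactly that value.

Four kinds of valuations appear.

- An *all-or-nothing* valuation on $T$ is positive on $T$ and zero on its proper subsets.
- A *two-level* valuation on $T$, where $|T|\ge2$, has one positive value on all nonempty proper subsets and a larger value on $T$.
- A *ranking* is a valuation on $\{a,b\}$ with $v(ab)=v(a)>v(b)>0$.
- A *fork* is a valuation on $\{a,b,c\}$ with value $\mu$ on every bundle that contains $a$ or contains both $b$ and $c$, and with $v(b)=v(c)=\lambda$. Here $0\le\lambda<\mu$.

### 3.1 The Step Property

**Lemma 1.** *No valuation $v\in\mathcal V$ on $\{a,b\}$ has $v(ab)>v(a)>v(b)$.*

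*Proof.* Suppose $v$ does. Let $v'$ be $v$ with the goods interchanged. Let $s$ be the substitution of $v$ in which $a$ plays its own role and $b$ has none. Let $s'$ be the one in which both goods play the role $a$.

At the profile $(s,s)$, PO gives $a$ to an active agent, say agent 1. At $(v,s)$, agent 1 can secure $v(a)$ by reporting $s$, so by SP she receives $a$. Agent 2 then has value zero, so by PO agent 1 receives both goods. At $(v',s)$, agent 1 can get both goods by reporting $v$, so by SP she again receives both.

At this last profile, let agent 2 report $s'$ instead. By minimal fairness, agent 1 no longer receives both goods, so her value is at most $v'(b)$. The allocation $(\{b\},\{a\})$ therefore gives each agent at least her value in the outcome. By PO, agent 1 receives exactly $b$ and agent 2 receives $a$. Agent 2 has gained by lying, a contradiction. ∎

**Lemma 2.** *$\mathcal V$ does not contain both an all-or-nothing and a two-level valuation on the same number of goods.*

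*Proof.* Suppose it does. By renaming, both are on one set $T$. Let two agents have the all-or-nothing valuation. One of them, say agent 1, does not receive $T$. Let her report the two-level valuation. By minimal fairness, agent 2 does not receive $T$, so agent 2 has value zero. By PO, agent 1 receives $T$, contradicting SP. ∎

Call a valuation on a nonempty set $X$ *tight* if every good is essential in $X$. If all tight valuations in $\mathcal V$ are all-or-nothing, put $k=\infty$. Otherwise, let $k+1$ be the least number of goods of a tight valuation in $\mathcal V$ that is not all-or-nothing. Then $k\ge1$. This $k$ is fixed for the rest of the section.

**Lemma 3.** *Every valuation in $\mathcal V$ satisfies (S$_k$). If $k$ is finite, then $\mathcal V$ contains a two-level valuation on $k+1$ goods.*

*Proof.* First let $k$ be finite, and let $w\in\mathcal V$ be tight on $k+1$ goods. Endowing $w$ with a good $g$ gives a tight valuation on $k$ goods, which is all-or-nothing. So $w(S)=w(g)$ for every proper subset $S$ containing $g$.

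All single goods have the same value under $w$. For $k\ge2$ this holds because pairs are proper subsets, and for $k=1$ it is Lemma 1. Hence $w$ is all-or-nothing or two-level. By the choice of $k$, some such $w$ is two-level. By Lemma 2, all of them are.

Now let $k$ be finite or infinite. Let $v\in\mathcal V$, and let $X$ be a nonempty set of goods essential in $T$. Endowing $v$ with $T\setminus X$ and restricting to $X$ gives a tight valuation in $\mathcal V$. We use this in three ways.

- Taking $X=\{g,h\}$, Lemma 1 gives $v(T-g)=v(T-h)$. So this value is the same for all essential goods.
- If $|X|\le k$, the tight valuation is all-or-nothing. So $v(T\setminus X)=v(T-g)$.
- If $|X|=k+1$, it is two-level. So $v(T\setminus X)<v(T-g)$, and monotonicity extends this to larger $X$. ∎

### 3.2 The Exchange Property

**Lemma 4.** *If some $v\in\mathcal V$ violates (E), then $\mathcal V$ contains a fork.*

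*Proof.* Let $S,T,g,\theta$ witness the violation. We may raise $\theta$ to the least value of $v$ that is at least $\theta$. We have $g\notin T$, since otherwise $Y=\{g\}$ would work.

Choose a minimal $H\subseteq T$ with $v((S-g)\cup H)\ge\theta$. Then $H$ is disjoint from $S$, and $|H|\ge2$. Pick distinct $b,c\in H$ and put $C=(S-g)\cup(H\setminus\{b,c\})$. Both $C+g$ and $C+b+c$ have value at least $\theta$, while $C+b$ and $C+c$ have less.

Cap $v$ at $\theta$, endow with $C$, and restrict to $\{g,b,c\}$. The goods $b$ and $c$ then have equal value by Lemma 1. So the result is a fork, with $g$ in place of $a$. ∎

**Lemma 5.** *$\mathcal V$ does not contain both a fork and a ranking.*

*Proof.* Suppose it does, and take goods $a,a',b,c,c'$. Agents 1 and 2 have the fork on $(a,b,c)$. Agents 3 and 4 have the fork on $(a',b,c')$. For both agents of a pair to reach $\mu$, one of them must hold $b$. So some agent has less than $\mu$. By the symmetry of the profile, we may call her agent 1.

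Let agent 1 report the ranking, with $a$ in the better role and both $b$ and $c'$ in the worse role. We show that she receives $a$.

- Suppose agents 3 and 4 both reach $\mu$. Then one of them holds $b$ and $c'$. By minimal fairness agent 1 has positive reported value, so she holds $a$.
- Otherwise one of them, say agent 4, has value at most $\lambda$. The allocation $(\{a\},\{b,c\},\{a'\},\{c'\})$ gives $\lambda$ to agent 4 and the maximum value to the other three. By PO agent 1 has her maximum reported value, so she holds $a$.

In both cases her true value rises to $\mu$, contradicting SP. ∎

**Lemma 6.** *If $2\le k<\infty$, then $\mathcal V$ contains no fork with $\lambda=0$.*

*Proof.* Suppose it does. Take a set $X$ of $k-1$ goods, fix $y\in X$, and add seven goods $g_1,g_2,h_1,h_2,e_1,e_2,z$. Define a profile $P$ by substitution.

- Agent $i\in\{1,2\}$ has the two-level valuation of Lemma 3, which has $k+1$ roles. Each good of $X+g_i$ plays a role of its own. The last role is played by each of $h_i$, $e_i$ and $z$. She is *full* if her bundle covers all roles.
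- Agent 3 has the fork. She is *served*, meaning that she has positive value, exactly when she holds $y$, or $g_1$, or both $z$ and $h_2$.
- Agent 4 has the fork. She is served exactly when she holds $y$, or $g_2$, or both $z$ and $h_1$.

Agents 1 and 2 each need $y$ to be full. By the symmetry of $P$, assume agent 1 is not full at $P$. Let $Q$ be $P$ with agent 1 declaring $e_1$ worthless. Let $Q'$ be $Q$ with agent 3 declaring that $g_2$ alone also serves her. Two facts hold at both $Q$ and $Q'$, with respect to the reports.

*(i) If agent 3 is served, then agent 2 is not full.* Suppose agent 3 is served and agent 2 is full. Then agent 2 holds $X+g_2$. Agent 4 values each of $y$ and $g_2$, so she is served by minimal fairness. She must therefore hold $z$ and $h_1$. Agent 3 can now be served only by $g_1$. This leaves agent 1 with value zero, although she values each of $z$ and $h_1$, which agent 4 holds. That violates minimal fairness.

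*(ii) If agent 2 is not full, then agent 1 is full and agents 3 and 4 are served.* This follows from PO by comparison with the allocation
$$\big(X+g_1+h_1,\ \{e_2\},\ \{z,h_2\},\ \{g_2\}\big).$$

Consider $Q'$. If agent 2 were full, she would hold $y$ and $g_2$. Agent 3 would then be served by minimal fairness, contradicting (i). So (ii) applies. Agent 1 holds $y$, $g_1$, and at least one of $h_1$ and $z$. Hence agent 4 holds $g_2$, and hence agent 3 holds $z$ and $h_2$.

That bundle also serves agent 3 under her valuation in $Q$. By SP she is served at $Q$. By (i) and (ii), agent 1 is full at $Q$, and her bundle is then full for her valuation in $P$ as well. So agent 1 gains by lying at $P$, a contradiction. ∎

**Lemma 7.** *If $k=\infty$ and $\mathcal V\not\subseteq\mathcal B$, then $\mathcal V$ contains a ranking.*

*Proof.* Let $v\in\mathcal V(M)$ take two positive values. Choose a minimal $S$ with $0<v(S)<v(M)$, and let $e\in S$. Then $v(S-e)=0$. Endowing $v$ with $S-e$ gives $w\in\mathcal V$ such that $w(e)$ is positive and below the maximum of $w$.

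Choose a minimal set $Y$ with $w(Y+e)>w(e)$. It is nonempty, it does not contain $e$, and each of its goods is essential in $Y+e$. If $e$ were essential too, the restriction to $Y+e$ would be tight but not all-or-nothing. So $w(Y)=w(Y+e)$.

Every $a\in Y$ satisfies $w(Y-a)\le w(Y-a+e)=w(e)<w(Y)$. So the restriction to $Y$ is tight, and therefore $w(Y-a)=0$. Fix $a\in Y$, endow $w$ with $Y-a$, and restrict to $\{a,e\}$. The values of $\{a,e\}$, $\{a\}$ and $\{e\}$ are $w(Y)$, $w(Y)$ and $w(e)$. This is a ranking. ∎

*Proof of Theorem 2.* By Lemma 3, all of $\mathcal V$ satisfies (S$_k$). If all of it also satisfies (E), then $\mathcal V\subseteq\mathcal S_k$.

Otherwise $\mathcal V$ contains a fork by Lemma 4, and hence no ranking by Lemma 5. The fork has $\lambda=0$, since otherwise its restriction to $\{a,b\}$ would be a ranking. Its restriction to $\{b,c\}$ then violates (S$_1$), so $k\ge2$. Lemma 6 gives $k=\infty$, and Lemma 7 gives $\mathcal V\subseteq\mathcal B$. ∎

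## 4 Step Valuations

For $\theta\le v_i(M)$, let
$$\sigma_i(\theta)=\min\{|S|:v_i(S)\ge\theta\}.$$
This is nondecreasing in $\theta$. A vector $u$ of *guarantees* is *feasible* if some allocation gives each agent $i$ value at least $u_i$.

> **Algorithm 1: Ascending Quota Dictatorship (AQD)**
>
> 1. Set $u_i=0$ for every agent $i$.
> 2. For $q=1,\dots,m$, and within each $q$ for $i=1,\dots,n$, perform *turn* $(q,i)$: replace $u_i$ by the largest value $\theta$ of $v_i$ such that $\sigma_i(\theta)\le q$ and $(\theta,u_{-i})$ is feasible.
> 3. Return an allocation in which each $A_i$ is an inclusion-minimal bundle of value at least $u_i$, chosen by any fixed rule.

The current guarantee is always a candidate in step 2. So guarantees never decrease, and $u$ stays feasible. The algorithm does not need to know $k$.

AQD combines three earlier ideas. Small demands go first, as in [14]. Agents are promised values rather than particular goods, as in [19]. Promises grow in rounds while goods are reassigned, as in Yankee Swap [20].

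**Theorem 3.** *For every $n$ and every $k\in\{1,2,\dots,\infty\}$, AQD is WGSP, PO and EFX on $\mathcal S_k$. If the values are integers at most $W$, it can be run with value queries in time polynomial in $n$, $m$ and $\log(W+1)$.*

The proof balances two quantities. An improvement for one agent never needs more than $k$ additional goods. An agent who ends with $t$ goods can spare any $k$ of them until her turn in round $t$.

**Lemma 8.** *Let $v\in\mathcal S_k$, with size function $\sigma$.*

*(a) For $\theta\le v(M)$, the minimal bundles of value at least $\theta$ all have size $\sigma(\theta)$, and they are the bases of a matroid.*

*(b) If $v(S)<v(T)$, then $v(S\cup X)>v(S)$ for some $X\subseteq T\setminus S$ with $|X|\le k$.*

*Proof.* (a) Let $T$ be such a minimal bundle. Take $S$ of size $\sigma(\theta)$ with $v(S)\ge\theta$, and apply (E) to the goods of $S\setminus T$ one after another. This yields a subset of $T$ with value at least $\theta$ and size at most $\sigma(\theta)$. By minimality it equals $T$. Since the minimal bundles have equal size, (E) is the basis exchange axiom for them.

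(b) Choose a minimal $X\subseteq T\setminus S$ with $v(S\cup X)>v(S)$. Its goods are essential in $S\cup X$. Removing one of them leaves value $v(S)$, and so does removing all of them. By (S$_k$), $|X|\le k$. ∎

The next lemma is a form of the augmenting path argument for matroid union [17].

**Lemma 9.** *Let $A$ and $B$ be allocations among a set $J$ of agents with valuations in $\mathcal S_k$, and suppose $v_j(B_j)>v_j(A_j)$ for some $j\in J$. Then there is an allocation $C$ among $J$ such that*

- *$v_j(C_j)>v_j(A_j)$;*
- *$v_h(C_h)\ge\min\{v_h(A_h),v_h(B_h)\}$ for every $h\in J$;*
- *$C$ uses at most $k$ goods that $A$ does not use.*

*Proof.* Let $U=\bigcup_hA_h$. By Lemma 8(b), choose $X\subseteq B_j$ with $|X|\le k$ and $v_j(A_j\cup X)>v_j(A_j)$. Start with $C_j=A_j\cup X$ and $C_h=A_h$ for $h\ne j$. These bundles may overlap. Put $\theta_h=\min\{v_h(C_h),v_h(B_h)\}$ for these initial bundles, so that $\theta_j>v_j(A_j)$. We maintain
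$$v_h(C_h)\ge\theta_h\ \text{ for all }h,\qquad \bigcup_hC_h\supseteq U,\qquad \sum_h|C_h|\le|U|+k.$$

Suppose a good $g$ lies in two of the bundles. Since $B$ is an allocation, one of the two holders, say $h$, has $g\notin B_h$. By (E), we can replace $g$ in $C_h$ by at most one good of $B_h$ and keep value at least $\theta_h$. The other holder still has $g$, so all three conditions persist.

Each replacement lowers $\sum_h|C_h\setminus B_h|$, so the process ends with disjoint bundles. The last two conditions then show that at most $k$ of their goods lie outside $U$. ∎

**Lemma 10.** *Suppose AQD returns $A$ on a profile from $\mathcal S_k$, and $A_i\neq\emptyset$. At every moment before turn $(|A_i|,i)$, the current guarantee $u_i$ satisfies $v_i(A_i\setminus X)\ge u_i$ for all $X$ with $|X|\le k$.*

*Proof.* At such a moment $\sigma_i(u_i)<|A_i|$ and $v_i(A_i)\ge u_i$. By Lemma 8(a), some $g\in A_i$ has $v_i(A_i-g)\ge u_i$. By step 3, every good of $A_i$ is essential in $A_i$. If $X$ meets $A_i$, then (S$_k$) gives $v_i(A_i\setminus X)=v_i(A_i-g)$. If not, the claim is immediate. ∎

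**Observation 1.** *Consider turn $(q,j)$. Let $\theta$ be a value of $v_j$ with $\sigma_j(\theta)\le q$, and let $C$ be an allocation that meets the current guarantees of all agents other than $j$. After the turn, $u_j\ge\min\{\theta,v_j(C_j)\}$.*

This holds because that minimum is a candidate in step 2.

*Proof of Theorem 3.* Let $A$ be the output on the profile $v$.

**PO.** Let $B$ be any allocation that meets all final guarantees. Observation 1 at turn $(m,j)$ gives $u_j\ge v_j(B_j)$ for every $j$. Thus every such allocation, including $A$, gives each agent exactly her final guarantee. So $A$ is PO.

**EFX.** Suppose $\theta=v_j(A_i-g)>v_j(A_j)$ for some $g\in A_i$. Put $t=|A_i|$. Then $t\ge2$ and $\sigma_j(\theta)\le t-1$. By Lemma 8(b), some $X\subseteq A_i$ with $|X|\le k$ has $v_j(A_j\cup X)>v_j(A_j)$.

Move $X$ from $i$ to $j$. Turn $(t-1,j)$ precedes turn $(t,i)$. So, by Lemma 10, the new allocation meets the guarantees in force at turn $(t-1,j)$. By Observation 1, that turn raises $u_j$ above $v_j(A_j)$, a contradiction.

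**WGSP.** Suppose a coalition $K$ misreports within $\mathcal S_k$ and obtains $A'$ with $v_i(A'_i)>v_i(A_i)$ for all $i\in K$. These bundles $A'_i$ are nonempty. Let $\tau=(|A'_\ell|,\ell)$ be the earliest of the turns $(|A'_i|,i)$ with $i\in K$. Put $J=N\setminus K$.

*Claim.* At all times before turn $\tau$, the agents of $J$ have the same guarantees in the truthful run as in the manipulated run.

Whenever these guarantees agree, the following holds:

> (∗) $A'$ meets all current guarantees of the truthful run.

For agents in $J$, this is because $A'$ meets the guarantees of the manipulated run. For $i\in K$, it is because $v_i(A'_i)>v_i(A_i)$.

We prove the claim by induction over the turns. Only turns $(q,j)$ with $j\in J$ matter. Let $\theta$ and $\theta'$ be the new guarantees of $j$ in the truthful and the manipulated run. We have $\sigma_j(\theta')\le q$ and $v_j(A'_j)\ge\theta'$. So (∗) and Observation 1 give $\theta\ge\theta'$.

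Suppose $\theta>\theta'$. Observation 1 in the manipulated run gives $\theta'\ge\min\{\theta,v_j(A'_j)\}$, so $v_j(A'_j)=\theta'$. Let $B$ be an allocation that meets the truthful guarantees just after this turn. Then $v_j(B_j)\ge\theta>v_j(A'_j)$.

Apply Lemma 9 to the restrictions of $A'$ and $B$ to $J$. We obtain an allocation $C$ among $J$ with $v_j(C_j)>\theta'$. It meets the common guarantees of the other agents of $J$, because both $A'$ and $B$ do. The set $X$ of goods that it uses outside $\bigcup_{h\in J}A'_h$ has size at most $k$.

Extend $C$ by giving $A'_i\setminus X$ to each $i\in K$. This is an allocation. The present turn precedes $(|A'_i|,i)$ for every $i\in K$. So Lemma 10, applied to the reported valuations, shows that $C$ also meets the current guarantees of $K$ in the manipulated run. Observation 1 now gives $\theta'\ge\min\{\theta,v_j(C_j)\}>\theta'$. This contradiction proves the claim.

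Hence (∗) holds when turn $\tau$ begins. For the true valuation of agent $\ell$ we have $\sigma_\ell(v_\ell(A'_\ell))\le|A'_\ell|$. By Observation 1, the truthful run raises her guarantee to at least $v_\ell(A'_\ell)>v_\ell(A_\ell)$, a contradiction.

**Running time.** Consider the matroid of Lemma 8(a) for agent $i$ and threshold $\theta$. The rank of $S$ is $\sigma_i(\theta)-|X|$, where $X$ is any minimal set with $v_i(S\cup X)\ge\theta$. Both terms can be found by greedy deletion with $O(m)$ value queries.

A vector of guarantees is feasible exactly when the $n$ matroids have pairwise disjoint bases. The matroid union algorithm decides this, and finds such bases, in polynomial time from rank oracles [17, Chapter 42].

Both conditions in step 2 are monotone in $\theta$, so binary search finds the largest integer $\theta\le v_i(M)$ that satisfies them. This integer is a value of $v_i$, because rounding $\theta$ up to the nearest value changes neither condition. ∎

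## 5 Boolean Valuations and Other Special Classes

The remaining case of Theorem 1 is due to Shah and Verma [18]. We include their rule, adapted to our model, with a short proof.

**Proposition 2 ([18]).** *For every $n$, there is a WGSP, PO and EFX mechanism on $\mathcal B$.*

*Proof.* Order all allocations independently of the reports: more nonempty bundles first, then fewer allocated goods, then by a fixed rule. Call an allocation *admissible* if each nonempty bundle has positive reported value for its holder. Return the first admissible allocation $A$.

A Pareto improvement, with its worthless bundles emptied, would be admissible and would have more nonempty bundles. So $A$ is PO.

If $v_j(A_i-g)>v_j(A_j)$ with $g\in A_i$, then $A_j=\emptyset$. Giving $A_i-g$ to $j$ and nothing to $i$ would produce an earlier admissible allocation. So $A$ is EFX.

Finally, suppose every member of a coalition gains by a joint lie, with outcome $A'$. The members have empty bundles in $A$ and bundles of positive true value in $A'$. So both allocations are admissible for both profiles. Hence $A=A'$, a contradiction. ∎

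Theorems 2 and 3 and Proposition 2 together prove Theorem 1. By Proposition 1, for $n\ge4$ the maximal closed classes that admit a mechanism are exactly $\mathcal B,\mathcal S_1,\mathcal S_2,\dots,\mathcal S_\infty$. We now specialize to the most studied settings.

**Corollary 1.** *Let $\mathcal V$ be closed and $n\ge4$. Call $\mathcal V$* solvable *if it has an SP, PO and EF1 mechanism for $n$ agents.*

*(a) If $\mathcal V$ contains all single-minded valuations, it is solvable if and only if $\mathcal V\subseteq\mathcal B$ or $\mathcal V\subseteq\mathcal S_\infty$.*

*(b) If $\mathcal V$ contains all matroid rank valuations, or consists of submodular valuations, it is solvable if and only if $\mathcal V\subseteq\mathcal S_1$.*

*(c) If all marginal values in $\mathcal V$ are 0 or 1, it is solvable if and only if $\mathcal V\subseteq\mathcal B$, or there is a finite $k$ such that every $v\in\mathcal V$ has the form*
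$$v(S)=\left\lfloor\frac{r(S)+a}{k}\right\rfloor.$$
*Here $r$ is a matroid rank function and $a\in\{0,\dots,k-1\}$, and both may depend on $v$.*

*Proof.* The "if" directions follow from Theorem 1 and Example 2. For the converses, Theorem 1 puts $\mathcal V$ inside $\mathcal B$ or some $\mathcal S_k$.

(a) For finite $k$, a single-minded valuation that demands $k+1$ goods violates (S$_k$).

(b) The valuation $|S|$ on two goods lies in $\mathcal S_1$ and in no other class of the list. This settles the first case. For the second, a submodular Boolean valuation is unit-demand, so it lies in $\mathcal S_1$. Now let $v$ be submodular and in $\mathcal S_k$ with $k\ge2$. Two goods $g,h$ essential in $T$ would give
$$v(T-h)-v(T-h-g)=0<v(T)-v(T-g),$$
contradicting submodularity. So each bundle has at most one essential good, and (S$_1$) holds.

(c) Let $v\in\mathcal S_k$ have marginals in $\{0,1\}$, and put $L=v(M)$. If $k=\infty$, take a minimal bundle of value $L$. Removing one of its goods leaves the same value as removing all of them. So $L\le1$, and $v$ is Boolean.

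Let $k$ be finite. We first show that every set $X$ of goods essential in $T$ satisfies
$$v(T\setminus X)=v(T)-\lceil|X|/k\rceil.$$
For $|X|\le k$, this follows from (S$_k$). For larger $X$, remove a set $Y\subseteq X$ of $k$ goods, which lowers the value by 1. Each $g\in X\setminus Y$ is essential in $T\setminus Y$, by (S$_k$) applied to $Y+g$. Induction on $|X|$ gives the formula.

Let $r$ be the rank function of the matroid of Lemma 8(a) for $\theta=L$. Given $S$, choose a minimal $X$ with $v(S\cup X)=L$. It has $r(M)-r(S)$ goods, all essential in $S\cup X$. Therefore
$$v(S)=L-\left\lceil\frac{r(M)-r(S)}{k}\right\rceil=\left\lfloor\frac{r(S)+a}{k}\right\rfloor,\qquad a=kL-r(M).$$
Since $v(\emptyset)=0$, we have $0\le a<k$. ∎

## 6 Future Work and Conclusion

For closed classes and at least four agents, we have determined when a deterministic mechanism without money can be strategy-proof, Pareto optimal and fair. The positive results for matroid rank and for single-minded agents sit at the two ends, $k=1$ and $k=\infty$, of one family served by one mechanism. The Boolean class is the only other maximal case. The answer is the same for every fairness notion between minimal fairness and EFX.

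Several questions remain open.

- Lemmas 1–3 use only two agents, so (S$_k$) is necessary on closed classes for every $n\ge2$. We have not determined what replaces (E) for two or three agents.
- Capping is used only in Lemma 4. A classification without it would cover classes such as the subclasses of gross substitutes that are closed under the other two operations.
- AQD may leave goods unallocated, although by PO nobody would gain from receiving them. We do not know whether all its guarantees can be kept when every good must be assigned.
- The corresponding classification for randomized mechanisms is open.
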